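\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eps}{\epsilon}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\mainmatter
\title{Geometric Prices for Unit-Demand Envy-Free Pricing: A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Fernandes, Ferreira, Franco, and Schouery studied unit-demand envy-free pricing with unlimited supply when all prices must belong to a geometric series of ratio $1+\eps$. By two separate arguments, they showed that the auctioneer keeps a quarter of the optimal profit if $\eps=1$, and a fraction that tends to $1$ as $\eps$ tends to $0$. We derive both statements from one telescoping sum of the bidders' utilities, a discrete form of a scaling argument of Chawla, Teng, and Tzamos. The proof never examines which item a bidder switches to. It also improves the fraction from $1-2\sqrt{\eps}+\Oh(\eps)$ to $1-\sqrt{2\eps}$.
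\end{abstract}

\keywords{envy-free pricing, geometric prices, price discretization}

\section{Introduction}

A common step in the design of pricing algorithms is to allow only a few possible prices. When several items compete for the same consumers, this step needs justification: after a small change in the prices, a consumer may abandon an expensive item for a much cheaper one.

In the \emph{unit-demand envy-free pricing problem} of Guruswami et al.~\cite{GHKKKM05}, an auctioneer prices items that are in unlimited supply, and each bidder takes at most one item so as to maximize his utility. Fernandes et al.~\cite{FFFS13} restricted the prices to a geometric series of ratio $1+\eps$ that descends from the largest valuation. They proved that this preserves a constant fraction of the profit of any pricing. The fraction is $1/4$ for $\eps=1$ (their Theorem~2) and
\begin{equation}\label{eq:old}
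  \frac{1}{1+2\sqrt{\eps(1+\eps)}+2\eps}
\end{equation}
for $0<\eps<1$ (the proof of their Theorem~3, whose statement records the limit as $\eps\to0$).

The shortest earlier route to~(\ref{eq:old}) that we know is the argument behind a lemma attributed to Nisan~\cite{BBHM08,CHK07}; see Cai and Huang~\cite[Lemma~D.1]{CH13} for a compact version, and Hartline and Koltun~\cite{HK05} for a related discretization. Divide the prices $p$ by some $r>1$ and round them down to obtain $\tilde p$. If a bidder moves from item $i$ to item $k$, then $k$ received at least as large a discount as $i$, so
\[
  (1-1/r)\,p_i \ \le\ p_i-\tilde p_i \ \le\ p_k-\tilde p_k \ \le\ \bigl((1+\eps)r-1\bigr)\,\tilde p_k .
\]
Optimizing over $r$ gives~(\ref{eq:old}), and this is essentially the proof in~\cite{FFFS13}. For $\eps=1$, however, the best $r$ yields only $1/(3+2\sqrt2)$. To reach $1/4$, Fernandes et al.\ use a second argument. They fix $r=3/2$, split into cases according to the order of $\tilde p_i$ and $\tilde p_k$, show by contradiction that a bidder descends at most one step of the series, and then compare the discounts again.

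Another line of work considers many rescalings of one pricing. Briest et al.~\cite{BCKW10} multiplied item prices by a random power of two in order to compete with lotteries. Chawla, Teng, and Tzamos~\cite[Theorem~1.3 and Lemma~3.1]{CTT19} showed that a pointwise approximation of a pricing, scaled by a random factor, approximates its profit. They differentiate a bidder's utility with respect to the factor, by the envelope theorem, and then integrate. Their factor is continuous, so the scaled prices leave the geometric series. For geometric prices, Chawla et al.~\cite{CRTT22} later used a single rescaling of the rounded pricing, which keeps a fraction $1-\Oh(\sqrt\eps)$ of the profit.

\subsection{Our Results}

We prove both parts of the result of Fernandes et al.\ at once. Round the prices down, divide them $m$ times by $1+\eps$, and keep the best of the $m+1$ pricings obtained. A telescoping sum shows that this preserves a fraction
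\begin{equation}\label{eq:new}
  c_m \ =\ \frac{1-(1+\eps)^{-m}}{(m+1)\,\eps}
\end{equation}
of the profit. For $m=\eps=1$ the fraction is $1/4$. For $m=\lceil 1/\sqrt\eps\,\rceil$ it exceeds~(\ref{eq:old}), and another choice of $m$ makes it at least $1-\sqrt{2\eps}$.

The idea of measuring profit by the change in utility under scaling is taken from Chawla, Teng, and Tzamos~\cite{CTT19}, who trace it to~\cite{BCKW10}. Our sum can also be read as an instance of cyclic monotonicity~\cite{Rochet87}. What we add is the observation that finite differences along the series can replace their integral, with the rounding counted as just one more step.

For the limit alone, Nisan's argument is about as short as ours. The simplification is in the complete result: the separate argument for $1/4$ disappears, and so do the comparison between a bidder's old and new items and the optimization over $r$. Our proof also covers zero prices, for which the rounding in~\cite{FFFS13} is undefined. The MIP formulations studied in~\cite{FFFS13} are an independent topic, which we do not discuss.

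Sect.~\ref{sec:model} fixes the notation, Sect.~\ref{sec:geometric} contains the proof, and Sect.~\ref{sec:final} comments on its scope.

\section{Model and Notation}\label{sec:model}

Let $B$ be a finite set of bidders and $I$ a finite set of items. Bidder $b$ has value $v_{ib}\ge0$ for item~$i$. Let $V$ be the largest of these values. We assume $V>0$, as otherwise every profit is zero.

\begin{definition}
  A \emph{pricing} $p$ assigns a real price $p_i\ge0$ to each item $i$. An \emph{allocation} gives each bidder at most one item, and may give the same item to several bidders. A bidder $b$ who receives $i$ pays $p_i$ and has \emph{utility} $v_{ib}-p_i$. A bidder who receives nothing pays $0$ and has utility $0$.
\end{definition}

\begin{definition}
  An allocation is \emph{envy-free} for $p$ if it gives every bidder his largest possible utility. We write $x_p$ for an envy-free allocation with maximum total payment, and $\sol(p)$ for this payment, the \emph{profit} of $p$. The \emph{total utility} of the bidders in $x_p$ is
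  \[
    U(p)\ =\ \sum_{b\in B}\max\Bigl\{0,\ \max_{i\in I}\,(v_{ib}-p_i)\Bigr\}.
  \]
\end{definition}

The problem is to find a pricing of maximum profit. In the restricted variant, all prices must come from the following set.

\begin{definition}
  For a real $\eps>0$, put $q=1+\eps$ and $\D_{1+\eps}=\{V,\,V/q,\,V/q^2,\dots\}$. For $0<t\le V$, let $\lfloor t\rfloor_q$ be the largest element of $\D_{1+\eps}$ not exceeding $t$.
\end{definition}

Thus $\lfloor t\rfloor_q\le t\le q\lfloor t\rfloor_q$. Pricings are rounded and compared coordinate by coordinate.

\section{Profit of Geometric Prices}\label{sec:geometric}

The proof rests on the fact that, when prices change, a bidder is free to keep his item.

\begin{lemma}\label{lem:keep}
  If $p$ and $p'$ are pricings with $p'\le\lambda p$ for some real $\lambda>0$, then
  \[ U(p')-U(p)\ \ge\ (1-\lambda)\,\sol(p). \]
\end{lemma}
\begin{proof}
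  Keep the allocation $x_p$ and charge the prices $p'$. The total payment changes from $\sol(p)$ to at most $\lambda\,\sol(p)$, so the total utility becomes at least $U(p)+(1-\lambda)\,\sol(p)$. Letting the bidders choose again cannot lower it. \qed
\end{proof}

We use this with $\lambda<1$ to bound the gain in utility over many steps from below, and with $\lambda>1$ to bound the gain in each step from above.

\begin{lemma}\label{lem:main}
  For every pricing $p$, real $\eps>0$, and integer $m\ge1$, some pricing $\tilde p$ with all prices in $\D_{1+\eps}$ satisfies $\sol(\tilde p)\ge c_m\,\sol(p)$, where $c_m$ is given by~(\ref{eq:new}).
\end{lemma}
\begin{proof}
  First reset to $V$ every price outside $(0,V]$. The affected items brought no profit and now offer no positive utility. Hence every bidder who paid something can keep his item, and $\sol(p)$ does not decrease.

  Let $p^{(0)},p^{(1)},\dots,p^{(m+1)}$ be the pricings
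  \[
    p,\qquad \lfloor p\rfloor_q,\qquad \lfloor p\rfloor_q/q,\qquad\dots,\qquad \lfloor p\rfloor_q/q^m .
  \]
  All but the first have their prices in $\D_{1+\eps}$. Since $p^{(m+1)}\le q^{-m}p$ and $p^{(j-1)}\le q\,p^{(j)}$ for $1\le j\le m+1$, Lemma~\ref{lem:keep} gives
  \begin{equation}\label{eq:telescope}
  \begin{split}
    (1-q^{-m})\,\sol(p)\ &\le\ U(p^{(m+1)})-U(p^{(0)})\\
      &=\ \sum_{j=1}^{m+1}\Bigl(U(p^{(j)})-U(p^{(j-1)})\Bigr)
      \ \le\ \eps\sum_{j=1}^{m+1}\sol(p^{(j)}).
  \end{split}
  \end{equation}
  Take as $\tilde p$ the most profitable of $p^{(1)},\dots,p^{(m+1)}$. \qed
\end{proof}

It remains to choose $m$. We begin with the series of ratio $2$, the case treated in~\cite[Theorem~2]{FFFS13}.

\begin{theorem}\label{thm:two}
  Given any pricing $p$, some pricing $\tilde p$ with all prices in $\D_2$ satisfies $\sol(\tilde p)\ge\sol(p)/4$.
\end{theorem}
\begin{proof}
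  Apply Lemma~\ref{lem:main} with $m=\eps=1$. \qed
\end{proof}

For an arbitrary ratio, we obtain a fraction larger than~(\ref{eq:old}).

\begin{theorem}\label{thm:general}
  Given any pricing $p$ and any real $\eps>0$, some pricing $\tilde p$ with all prices in $\D_{1+\eps}$ satisfies
  \[ \sol(\tilde p)\ \ge\ \frac{\sol(p)}{1+2\sqrt\eps+2\eps}. \]
\end{theorem}
\begin{proof}
  Apply Lemma~\ref{lem:main} with $m=\lceil1/\sqrt\eps\,\rceil$. As $q^m\ge1+m\eps$,
  \[
    \frac1{c_m}\ \le\ \frac{(m+1)(1+m\eps)}{m}\ =\ 1+\frac1m+m\eps+\eps\ \le\ 1+2\sqrt\eps+2\eps,
  \]
  which is the required bound. \qed
\end{proof}

For small $\eps$, the same lemma gives more. If $\eps\le2$, take $m=\lfloor\sqrt{2/\eps}\rfloor$. From $q^{-j}\ge1-j\eps$ we get
\[
  c_m\ =\ \frac1{m+1}\sum_{j=1}^m q^{-j}\ \ge\ 1-\frac1{m+1}-\frac{m\eps}2\ \ge\ 1-\sqrt{2\eps},
\]
whereas~(\ref{eq:old}) equals $1-2\sqrt\eps+\Oh(\eps)$. For $\eps>2$ the bound $1-\sqrt{2\eps}$ is trivial.

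Theorem~3 of~\cite{FFFS13} is worded as a limit, although its proof and its application involve only the lower bound. The literal statement also requires that the new profit not overshoot $\sol(p)$ in the limit. Lowering the prices further takes care of this, as we check in Appendix~\ref{app:limit}.

\begin{corollary}\label{cor:limit}
  Given any pricing $p$, one can choose for each $\eps>0$ a pricing $\tilde p^{\,\eps}$ with all prices in $\D_{1+\eps}$ so that $\sol(\tilde p^{\,\eps})\to\sol(p)$ as $\eps\to0$.
\end{corollary}

The consequence for approximation drawn in~\cite{FFFS13} follows as before. By Theorem~\ref{thm:general}, for a fixed rational $\eps>0$, an $\alpha$-approximation for the restricted variant is an $\alpha(1+2\sqrt\eps+2\eps)$-approximation for the original problem. So the variant has no polynomial-time constant-factor approximation unless the original problem has one, which Briest~\cite{Briest08} ruled out under a hypothesis on the hardness of refuting random 3CNF formulas.

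\section{Final Remarks}\label{sec:final}

Both guarantees for geometric prices come from the single chain~(\ref{eq:telescope}). In deriving it, we used unit demand and the tie-breaking rule in $x_p$ only to move the prices into $(0,V]$. If the prices of $p$ already lie in that interval, the proofs of Theorems~\ref{thm:two} and~\ref{thm:general} apply unchanged under any tie-breaking rule. They then also apply, still with unlimited supply, to bidders who have arbitrary values for bundles and pay the sum of the item prices. In contrast, the earlier proof of the factor $1/4$ uses that a bidder's payment is itself a member of the series.

We have not determined whether the fraction $1/4$, or the coefficient $\sqrt2$ in $1-\sqrt{2\eps}$, is best possible.

\begin{thebibliography}{10}

\bibitem{BBHM08}
Balcan, M.F., Blum, A., Hartline, J.D., Mansour, Y.: Reducing mechanism design to algorithm design via machine learning. Journal of Computer and System Sciences 74(8), 1245--1270 (2008)

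\bibitem{Briest08}
Briest, P.: Uniform budgets and the envy-free pricing problem. In: Proc.\ of ICALP. LNCS, vol.~5125, pp.~808--819 (2008)

\bibitem{BCKW10}
Briest, P., Chawla, S., Kleinberg, R., Weinberg, S.M.: Pricing randomized allocations. In: Proc.\ of SODA (2010), arXiv:0904.2400

\bibitem{CH13}
Cai, Y., Huang, Z.: Simple and nearly optimal multi-item auctions. In: Proc.\ of SODA (2013), arXiv:1210.3560

\bibitem{CHK07}
Chawla, S., Hartline, J.D., Kleinberg, R.: Algorithmic pricing via virtual valuations. In: Proc.\ of EC (2007), arXiv:0808.1671

\bibitem{CRTT22}
Chawla, S., Rezvan, R., Teng, Y., Tzamos, C.: Pricing ordered items. In: Proc.\ of STOC (2022), arXiv:2106.04704

\bibitem{CTT19}
Chawla, S., Teng, Y., Tzamos, C.: Buy-many mechanisms are not much better than item pricing. In: Proc.\ of EC (2019), arXiv:1902.10315

\bibitem{FFFS13}
Fernandes, C.G., Ferreira, C.E., Franco, \'A.J.P., Schouery, R.C.S.: The unit-demand envy-free pricing problem (2013), arXiv:1310.0038

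\bibitem{GHKKKM05}
Guruswami, V., Hartline, J.D., Karlin, A.R., Kempe, D., Kenyon, C., McSherry, F.: On profit-maximizing envy-free pricing. In: Proc.\ of SODA, pp.~1164--1173 (2005)

\bibitem{HK05}
Hartline, J.D., Koltun, V.: Near-optimal pricing in near-linear time. In: Proc.\ of WADS (2005)

\bibitem{Rochet87}
Rochet, J.C.: A necessary and sufficient condition for rationalizability in a quasi-linear context. Journal of Mathematical Economics 16(2), 191--200 (1987)

\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:limit}}\label{app:limit}

It suffices to find, for each $\eps>0$, a pricing $\tilde p^{\,\eps}$ with all prices in $\D_{1+\eps}$ such that
\begin{equation}\label{eq:twosided}
  \frac{\sol(p)}{1+2\sqrt\eps+2\eps}\ \le\ \sol(\tilde p^{\,\eps})\ \le\ \sol(p)+\eps .
\end{equation}

\begin{proof}
  For any pricing $s$, two applications of Lemma~\ref{lem:keep} give
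  \[
    (1-1/q)\,\sol(s)\ \le\ U(s/q)-U(s)\ \le\ \eps\,\sol(s/q),
  \]
  and therefore $\sol(s/q)\ge\sol(s)/q$.

  Take $\tilde p$ from Theorem~\ref{thm:general}, and let $k\ge0$ be the least integer with $\sol(\tilde p/q^k)\le\sol(p)+\eps$. It exists because $\sol(\tilde p/q^k)\le|B|\,V/q^k$. Put $\tilde p^{\,\eps}=\tilde p/q^k$. If $k=0$, the lower bound in~(\ref{eq:twosided}) is Theorem~\ref{thm:general}. If $k>0$, it follows from $\sol(\tilde p^{\,\eps})\ge\sol(\tilde p/q^{k-1})/q>\sol(p)/(1+\eps)$. \qed
\end{proof}

\end{document}
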